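\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,indentfirst}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\centerline{\large\bf INFINITE ARMS BANDIT:}
\vspace{2pt}
\centerline{\large\bf A SHORT PROOF OF OPTIMALITY}
\vspace{2pt}
\centerline{\large\bf VIA SECOND MOMENTS}
\vspace{.5cm}

\begin{quotation}\small
Chan and Hu (2022) showed that their confidence bound target (CBT) algorithm
has asymptotically minimal regret in the infinite arms bandit problem. Their
proof passes through two auxiliary bandit problems and four stopping time
lemmas, each established once for discrete and once for continuous rewards.
We give a short proof in which both the lower and the upper bound are
calculations on a single arm. The tools are Wald's identity and two classical
maximal inequalities. Second moments take the place of exponential moments,
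and the confidence coefficients may grow at a small polynomial rate. We also
correct the way CBT handles the first observation of a continuous arm.
\end{quotation}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Berry, Chen, Zame, Heath and Shepp (1997) studied a bandit with an unlimited
supply of Bernoulli arms whose means are uniformly distributed, and obtained
the asymptotic lower bound $\sqrt{2n}$ for the regret of $n$ trials. Bonald
and Prouti\`ere (2013) matched this constant with their two-target algorithm,
and did the same for priors with a power-law tail. Wang, Audibert and Munos
(2008) allowed general bounded rewards, at the price of logarithmic factors.

Chan and Hu (2022) found the sharp constant beyond the Bernoulli case. Their
main result, Theorem~1, says that the confidence bound target (CBT) algorithm,
run with a suitable target $\zeta_n$, has regret $R_n\sim n\zeta_n$. A
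companion lower bound shows that no algorithm does better. To our knowledge
theirs is the only proof available.

In this paper we give a simpler proof of the theorem, together with the lower
bound that makes it an optimality statement. For the lower bound we show that
a new arm, however it is stopped, has an expected loss of at least about
$\zeta_n$ per expected play. For the upper bound we divide the expected loss
of one arm by the probability that CBT never discards it. No result of Chan
and Hu is used. Their second theorem, on an idealized algorithm for unknown
priors, is a separate matter that we do not discuss.

Section 2 fixes the model. Section 3 recalls the earlier proof and lists our
tools. Section 4 defines CBT. Section 5 states the results and checks that
they contain the theorem of Chan and Hu. The proofs are in Appendices A and B.
When we cite the conditions, lemmas and examples of Chan and Hu, we refer to
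the arXiv version of their paper and its supplement.

\section{Problem set-up}

The arms have means $\mu_1,\mu_2,\ldots$, drawn independently from a density
$g$ on $(0,\infty)$. Given the means, the losses $X_{kt}\geq0$ are
independent, and $X_{kt}$ has a distribution $F_{\mu_k}$ with mean $\mu_k$.
The $t$th play of arm $k$ earns the reward $1-X_{kt}$. An algorithm selects an
arm at each of $n$ trials, as a function of the losses seen so far and of an
independent random seed. Write $n_k$ for the number of plays of arm $k$, so
that $\sum_k n_k=n$. The event $\{n_k\geq t\}$ does not involve $X_{kt}$,
hence the regret is
\begin{equation}\label{regret}
R_n=E\Big(\sum_{k=1}^\infty\sum_{t=1}^{n_k}X_{kt}\Big)
   =\sum_{k=1}^\infty E(n_k\mu_k).
\end{equation}

We drop the index $k$ when discussing a single arm, with mean $\mu$ and losses
$X,X_1,X_2,\ldots$. We use $P_\mu,E_\mu$ when $\mu$ is fixed and $P_g,E_g$
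when it is drawn from $g$. Put
$$
S_t=\sum_{u=1}^tX_u,\qquad \bar X_t=\frac{S_t}{t},\qquad
\widehat\sigma_t^2=\frac1t\sum_{u=1}^t(X_u-\bar X_t)^2 .
$$
Let $q_\mu=P_\mu(X>0)$ and $\tau=\inf\{t:X_t>0\}$. Under $P_\mu$ the time
$\tau$ is geometric with mean $1/q_\mu$. Like Chan and Hu we assume throughout
that
\begin{equation}\label{lambda}
\lambda:=\int_0^\infty E_\mu(X|X>0)g(\mu)\,d\mu
 =E_g(\mu/q_\mu)=E_g(\mu\tau)<\infty .
\end{equation}
In particular $E_g\mu\leq\lambda$.

\section{Preliminary background}

Chan and Hu obtained their lower bound by comparison with two problems in
which the mean of an arm is disclosed at its first positive loss. They solved
one of these exactly, and bounded the gap between the two by examining an
optimal strategy on five events. For the upper bound they split
$R_n-n\zeta_n$ into three terms. One term is negative, and to bound it they
needed to show that exploration takes $o(n)$ trials. The one-arm estimates
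behind this, their Lemmas 5--8, rest on exponential tail bounds.

We retain their division of the arms according to the size of $\mu$, and our
Lemmas \ref{keep} and \ref{cost} play the part of their Lemmas 5--8. The
auxiliary problems, the estimate of the exploration time and the exponential
bounds are not needed. Our lower bound separates the arms by attaching a fixed
price to each play. This device underlies the indices of Gittins (1989) and
Whittle (1988); see Guha and Munagala (2013) for finite horizons. Our upper
bound starts from a regeneration inequality, of the kind applied to Bernoulli
arms by Berry et al.\ (1997) and Bonald and Prouti\`ere (2013). The use of
stopped moments on square-root boundaries is also classical, see Chow, Robbins
and Teicher (1965).

We rely on three standard facts.

\begin{enumerate}
\item Wald's identity. For a bounded stopping time $N$,
$$
E_\mu S_N=\mu E_\mu N,\qquad
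E_\mu\sum_{t=1}^NX_t^2=E_\mu X^2\cdot E_\mu N .
$$

\item Doob's maximal inequality, applied to the non-negative reverse
martingale $\bar X_t$ (Doob, 1953). For $a>0$,
\begin{equation}\label{doob}
P_\mu\Big(\sup_{t\geq1}\bar X_t>a\Big)\leq\frac{\mu}{a}.
\end{equation}

\item The bound of Kingman (1962), in a slightly weakened form. If
$E_\mu X^2<\infty$ and $0<\epsilon<1$, then
\begin{equation}\label{king}
E_\mu D\leq\frac{E_\mu X^2}{2\epsilon\mu},\quad\mbox{where }
D=\sup_{t\geq0}\,[S_t-(1+\epsilon)\mu t].
\end{equation}
\end{enumerate}

The argument for (\ref{king}) is brief enough to recall. Let $D_m$ be the
maximum over $t\leq m$, and let $Z=X-(1+\epsilon)\mu$ be independent of $D_m$.
Since $D_{m+1}$ is distributed as $(D_m+Z)^+$,
$$
E_\mu D_m^2\leq E_\mu D_{m+1}^2
\leq E_\mu D_m^2-2\epsilon\mu E_\mu D_m+E_\mu Z^2 .
$$
Now use $E_\mu Z^2={\rm Var}_\mu X+\epsilon^2\mu^2\leq E_\mu X^2$ and let
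$m\to\infty$.

\section{Methodology}

CBT depends on a target $\zeta_n>0$ and on confidence coefficients
$b_n,c_n\to\infty$. After $t$ plays an arm has the confidence bound
\begin{equation}\label{L}
L_1=\frac{X_1}{b_n},\qquad
L_t=\max\Big(\frac{\bar X_t}{b_n},\
\bar X_t-c_n\frac{\widehat\sigma_t}{\sqrt t}\Big)\mbox{ for }t\geq2 .
\end{equation}

\medskip
\underline{Confidence bound target (CBT)}

\smallskip
Take the arms in the order $1,2,\ldots$ until the $n$ trials are used up. Stay
with the current arm for
$$
T=\inf\{t\geq1:L_t>\zeta_n\}\leq\infty
$$
plays, and then discard it for good.

\medskip
Chan and Hu apply the second formula of (\ref{L}) at $t=1$ as well. As
$\widehat\sigma_1=0$, this gives $L_1=X_1$ for $n$ large. For integer-valued
losses the two definitions yield the same algorithm once $b_n\zeta_n<1$, since
under both $T=1$ exactly when $X_1>0$. For continuous losses the choice
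$L_1=X_1$ discards too many good arms, see Example~3.

\section{Optimality}

Section 5.1 gives the bound that applies to all algorithms, and Section 5.2
the matching result for CBT.

\subsection{Regret lower bound}

The condition on the prior and the choice of target are those of Chan and Hu.

\smallskip\noindent
(A1) For some $\alpha,\beta>0$, $g(\mu)\sim\alpha\mu^{\beta-1}$ as $\mu\to0$.

\smallskip\noindent
Let $\zeta_n$ be any sequence with
\begin{equation}\label{zeta}
\zeta_n\sim Cn^{-\frac1{\beta+1}},\qquad
C=\Big(\frac{\lambda\beta(\beta+1)}{\alpha}\Big)^{\frac1{\beta+1}}.
\end{equation}
Write $p(z)=P_g(\mu\leq z)$ and $v(z)=E_g(z-\mu)^+$. Integrating (A1) gives
$p(z)\sim\frac{\alpha}{\beta}z^\beta$ as $z\to0$ and, for fixed $y>0$,
\begin{equation}\label{limits}
\begin{gathered}
n\zeta_np(y\zeta_n)\to\lambda(\beta+1)y^\beta,\qquad
nv(y\zeta_n)\to\lambda y^{\beta+1},\\
nE_g(\mu\ind{\mu\leq y\zeta_n})\to\lambda\beta y^{\beta+1}.
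\end{gathered}
\end{equation}

\begin{lem}\label{lower}
Assume {\rm (A1)}. Suppose that the losses are integer-valued, or that
$q_\mu=1$ for all $\mu$. Then $R_n\geq[1+o(1)]n\zeta_n$, uniformly over all
algorithms.
\end{lem}

These two cases include every model in Theorem 1 of Chan and Hu. Their Lemma 2
asserts the lower bound more widely, under (A1) and their condition (A2) that
$q_\mu\geq a_1\min(\mu,1)$ for some $a_1>0$. The following example shows that
some further restriction is necessary.

\smallskip
{\sc Example 1.} Let $g$ be uniform on $(0,1)$. Let $X=\mu$ when
$\mu\leq\frac12$, and let $X$ be Bernoulli($\mu$) otherwise. Then (A2) holds,
$\lambda=\frac58$ and $n\zeta_n\sim\sqrt{5n/4}$. For $n\geq4$ put
$z=n^{-1/2}$, play each arm once, and keep the first arm whose loss lies in
$(0,z]$. On average at most $1/z$ arms are tried, so the regret is at most
$\frac1{2z}+\frac{nz}2=\sqrt n$.

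\subsection{Optimality of CBT}

We impose one of the following conditions, in which the constant $A$ does not
depend on $\mu$.

\smallskip\noindent
(C1) The losses are integer-valued and $E_\mu X^2\leq A\mu(1+\mu)$.

\smallskip\noindent
(C2) The losses are almost surely positive, $E_\mu X^2\leq A\mu^2$ and
\begin{equation}\label{spread}
\lim_{\gamma\to0}\,\limsup_{\mu\to0}P_\mu(|X_1-X_2|\leq\gamma\mu)=0 .
\end{equation}

\begin{thm}\label{main}
Let {\rm (A1)} and one of {\rm (C1)}, {\rm (C2)} hold. If $\zeta_n$ satisfies
{\rm (\ref{zeta})} and
\begin{equation}\label{bc}
b_n\to\infty,\qquad c_n\to\infty,\qquad c_n^2(b_n\zeta_n)^\beta\to0,
\end{equation}
then the regret of CBT satisfies $R_n\sim n\zeta_n$.
\end{thm}

We check that this contains Theorem 1 of Chan and Hu. Their coefficients tend
to infinity more slowly than every power of $n$, so (\ref{bc}) holds. Besides
(A1) and (A2) they assume one of two lists of conditions, (B1) or (B2). We
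need only the following items, in which $\theta_1,\tau_1,\xi_2$ are positive
constants.

\begin{enumerate}
\item From (B1): the losses are integer-valued, and
$E_\mu e^{\theta X}\leq e^{2\theta\mu}$ for $0<\theta\leq\theta_1$.

\item From (B2): the losses are continuous,
$E_\mu e^{\theta X}\leq e^{2\theta\mu}$ for $0<\theta\mu\leq\tau_1$, and for
$t=2$,
\begin{equation}\label{old}
\sup_{\mu\leq\xi_t}P_\mu(\widehat\sigma_t^2\leq\gamma\mu^2)\to0
\mbox{ as }\gamma\to0 .
\end{equation}
\end{enumerate}

In both cases
$\frac12\theta^2E_\mu X^2\leq e^{2\theta\mu}-1\leq2\theta\mu e^{2\theta\mu}$,
that is $E_\mu X^2\leq4\mu\theta^{-1}e^{2\theta\mu}$. Taking
$\theta=\theta_1/(1+\mu)$ shows that (B1) implies (C1). Taking
$\theta=\tau_1/\mu$, and noting that $\widehat\sigma_2=\frac12|X_1-X_2|$,
shows that (B2) implies (C2).

As printed, (B2) demands (\ref{old}) for every $t\geq1$, which is impossible
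at $t=1$. The literal content of their theorem is therefore the case (B1), in
which their algorithm and ours agree for $n$ large. If (B2) is read with
$t\geq2$, then Theorem \ref{main} gives the continuous case too, and Example~3
shows that the change to $L_1$ cannot be omitted.

\smallskip
{\sc Example 2.} Bernoulli, Poisson and geometric losses on $\{0,1,\ldots\}$
satisfy (C1) with $A=2$. Condition (C2) holds for $X=\mu Z$ whenever $Z$ is a
continuous positive random variable with mean 1 and finite variance. Such a
$Z$ need not have the exponential moment required by (B2).

\smallskip
{\sc Example 3.} Let $g$ be uniform on $(0,1)$ and let $X$ be exponential with
mean $\mu$, a case of Example 5 of Chan and Hu. Here $\lambda=\frac12$ and we
take $\zeta_n=n^{-1/2}$. Run CBT with $L_1=X_1$. Given the other arms, the
number of plays $N$ of an arm is either identically 0, or satisfies
$1\leq N\leq1+n\ind{X_1\leq\zeta_n}$. In the latter case, for $z=1.01\zeta_n$
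and $n$ large,
\begin{align*}
E_g[N(\mu-z)]
&\geq\tfrac12-z-n\int_0^z(z-\mu)(1-e^{-\zeta_n/\mu})\,d\mu\\
&\geq\tfrac12-z-\tfrac{nz^2}{2}
  +ne^{-2}\int_{\zeta_n/2}^{\zeta_n}(\zeta_n-\mu)\,d\mu\\
&=\tfrac12-z-\tfrac{1.01^2}{2}+\tfrac{e^{-2}}8>0 .
\end{align*}
Summing over the arms in (\ref{regret}) gives $R_n\geq1.01\,n\zeta_n$.

\appendix

\section{Proof of Lemma \ref{lower}}

Fix $0<y<1$, put $z=y\zeta_n$ and let $n$ be so large that $z<1$. Condition on
the random seed and on all arms other than arm $k$. This leaves the law of arm
$k$ unchanged. It makes $n_k$ a stopping time of that arm, that is, a function
$N$ of its losses for which $X_1,\ldots,X_t$ determine whether $N>t$. We shall
show that for $n$ large,
\begin{equation}\label{onearm}
E_g[N(\mu-z)]\geq0\mbox{ for all stopping times }0\leq N\leq n .
\end{equation}
By (\ref{regret}) this gives $R_n\geq z\sum_kEn_k=yn\zeta_n$, and Lemma
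\ref{lower} follows on letting $y\to1$.

\medskip
{\sc Proof of} (\ref{onearm}). Let $s$ be the value of $N$ on the loss
sequence $0,0,\ldots$. If $s=0$ then $N\equiv0$, so assume that $s\geq1$. The
observed losses agree with this sequence before time $\tau$. Hence $N=s$ if
$\tau>s$, and $N\geq\tau$ otherwise, so that
\begin{equation}\label{sandwich}
\min(\tau,s)\leq N\leq s+(n-s)\ind{\tau\leq s}.
\end{equation}

Put $\rho=z$ for integer-valued losses and $\rho=1$ otherwise, and let
$h=1-(1-\rho)^s$. If $q_\mu\geq\rho$, then by (\ref{sandwich}),
$$
E_\mu N\geq\frac{1-(1-q_\mu)^s}{q_\mu}\geq\frac h{q_\mu}.
$$
If $\mu\leq z$, then $q_\mu\leq\rho$, because $q_\mu\leq\mu$ for
integer-valued losses. By (\ref{sandwich}) and
$s(1-\rho)^s\leq\sum_{t=0}^{s-1}(1-\rho)^t=h/\rho$,
$$
E_\mu N\leq s+(n-s)h=nh+s(1-\rho)^s\leq(n+\rho^{-1})h .
$$
The two bounds share the factor $h$, and therefore
$$
E_g[N(\mu-z)]\geq
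h\Big\{E_g\Big[\frac{(\mu-z)^+}{q_\mu}\ind{q_\mu\geq\rho}\Big]
-nv(z)-\frac{v(z)}{\rho}\Big\}.
$$
The expression in braces does not depend on $N$. Each fixed $\mu$ has
$q_\mu\geq\rho$ for $n$ large, so the first term tends to $\lambda$ by
(\ref{lambda}) and dominated convergence. Moreover
$nv(z)\to\lambda y^{\beta+1}$ by (\ref{limits}), and
$v(z)/\rho\leq v(z)/z\leq p(z)\to0$. The expression thus tends to
$\lambda(1-y^{\beta+1})>0$. $\square$

\section{Proof of Theorem \ref{main}}

We write $\zeta,b,c$ for $\zeta_n,b_n,c_n$ and fix $0<\epsilon<1$. By
(\ref{bc}) we have $b\zeta\to0$, so we may assume that $b,c\geq1$ and
$2b\zeta\leq1$. Under either (C1) or (C2),
\begin{equation}\label{second}
E_\mu X^2\leq A\mu(1+\mu).
\end{equation}
The theorem follows from two lemmas, proved in Section B.1. The first says
that good arms are kept, and the second that bad arms cost no more than their
first positive loss, asymptotically and on average.

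\begin{lem}\label{keep}
$\sup_{\mu\leq(1-\epsilon)\zeta}P_\mu(T<\infty)\to0$.
\end{lem}

\begin{lem}\label{cost}
$E_g(\mu T\ind{\mu>(1+\epsilon)\zeta})\leq\lambda+o(1)$.
\end{lem}

{\sc Proof of Theorem} \ref{main}. Let $T_k$ be the time $T$ computed from the
whole loss sequence of arm $k$. The pairs $(\mu_k,T_k)$ are i.i.d. Arm $k$ is
played at most $\min(T_k,n)$ times, and not at all unless
$T_1,\ldots,T_{k-1}$ are finite. Hence by (\ref{regret}),
$$
R_n\leq\sum_{k=1}^\infty[P_g(T<\infty)]^{k-1}E_g[\mu\min(T,n)]
=\frac{E_g[\mu\min(T,n)]}{P_g(T=\infty)} .
$$
Apply Lemma \ref{cost} to the numerator and Lemma \ref{keep} to the
denominator. By (\ref{limits}),
$$
\frac{R_n}{n\zeta}\leq
\frac{\lambda+o(1)+nE_g(\mu\ind{\mu\leq(1+\epsilon)\zeta})}
{[1+o(1)]\,n\zeta\,p((1-\epsilon)\zeta)}
\to\frac{1+\beta(1+\epsilon)^{\beta+1}}{(1+\beta)(1-\epsilon)^\beta}.
$$
Letting $\epsilon\to0$ gives $R_n\leq[1+o(1)]n\zeta$. Lemma \ref{lower}
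supplies the reverse inequality. $\square$

\subsection{Proofs of Lemmas \ref{keep} and \ref{cost}}

{\sc Proof of Lemma} \ref{keep}. Let $\mu\leq(1-\epsilon)\zeta$ and
$G=\{T<\infty,\ \sup_t\bar X_t\leq b\zeta\}$. By (\ref{doob}),
$P_\mu(T<\infty)\leq b^{-1}+P_\mu(G)$.

On $G$ the arm is discarded because of the second term of the maximum in
(\ref{L}), and so $T\geq2$. We have $(1+\epsilon)\mu\leq\zeta$, and
$|X_i-\bar X_T|\leq\widehat\sigma_T\sqrt T$ for all $i\leq T$. Hence on $G$,
with $D$ as in (\ref{king}),
$$
D\geq S_T-T\zeta>c\,\widehat\sigma_T\sqrt T
\geq\frac c2\max_{i,j\leq T}|X_i-X_j| .
$$

Under (C1) the maximum is at least 1, since $0<\bar X_T<1$ forces the sample
to contain both a zero and a positive integer. By (\ref{king}) and Markov's
inequality,
$$
P_\mu(G)\leq P_\mu(D>\tfrac c2)\leq\frac{2A}{\epsilon c}\to0 .
$$
Under (C2) the maximum is at least $|X_1-X_2|$. In the same way, for any
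$\gamma>0$,
\begin{align*}
P_\mu(G)&\leq P_\mu(|X_1-X_2|\leq\gamma\mu)+P_\mu(D>\tfrac{c\gamma\mu}2)\\
&\leq P_\mu(|X_1-X_2|\leq\gamma\mu)+\frac{A}{\epsilon\gamma c}.
\end{align*}
Take the supremum over $\mu\leq(1-\epsilon)\zeta$, let $n\to\infty$ and then
$\gamma\to0$, and apply (\ref{spread}). $\square$

\medskip
{\sc Proof of Lemma} \ref{cost}. Let $V_t=\sum_{u=1}^tX_u^2$, and for $a>0$
and $d\geq0$ let
$$
U(a,d)=\inf\{t\geq1:S_t>at+d\sqrt{V_t}\}.
$$
By (\ref{L}), $T\leq U(b\zeta,0)$. Also $T\leq U(\zeta,c)$, because
$t\widehat\sigma_t^2\leq V_t$ and because $c\geq1$ implies $U(\zeta,c)\geq2$.

Let $a<\mu$ and $N=\min(U(a,d),m)$ for an integer $m\geq1$. The boundary has
not been crossed at time $N-1$, and $X_N\leq\sqrt{V_N}$, so
$S_N\leq aN+(d+1)\sqrt{V_N}$. By Wald's identity and Jensen's inequality,
$$
(\mu-a)E_\mu N\leq(d+1)\sqrt{E_\mu X^2\cdot E_\mu N}.
$$
Solving for $E_\mu N$, letting $m\to\infty$ and applying (\ref{second}), we
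obtain
\begin{equation}\label{EU}
\mu E_\mu U(a,d)\leq\frac{A(1+\mu)(d+1)^2}{(1-a/\mu)^2}.
\end{equation}

For $(1+\epsilon)\zeta<\mu\leq2b\zeta$ we have $\mu\leq1$ and
$1-\zeta/\mu\geq\epsilon/2$. By $T\leq U(\zeta,c)$, (\ref{EU}) and (\ref{bc}),
\begin{equation}\label{middle}
E_g(\mu T\ind{(1+\epsilon)\zeta<\mu\leq2b\zeta})
\leq\frac{8A(c+1)^2}{\epsilon^2}\,p(2b\zeta)=O(c^2(b\zeta)^\beta)\to0 .
\end{equation}
For the remaining arms,
$$
\mu T\ind{\mu>2b\zeta}\leq\mu U(b\zeta,0)\ind{\mu>2b\zeta}
\leq\mu U(\tfrac\mu2,0).
$$
The right-hand side does not depend on $n$, and by (\ref{EU}) its expectation
under $P_g$ is at most $4A(1+\lambda)$. The middle term converges to $\mu\tau$
almost surely, since $U(b\zeta,0)=\tau$ as soon as $b\zeta<X_\tau/\tau$. By
dominated convergence its expectation tends to $E_g(\mu\tau)=\lambda$.
Together with (\ref{middle}) this proves the lemma. $\square$

\end{document}
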